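# The Feedback Complexity of Test-Driven Code Generation with a Black-Box Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Execution cannot resolve an ambiguous task description, so a coding agent must eventually consult its user. We study how often. The agent prompts a black-box generator with tests, can sample test inputs, and may submit only generated programs. Each review by the user returns one random failing test.

First, suppose the generator samples from a prior conditioned on passing the prompt, and the intended behavior has prior probability at least $2^{-H}$. Then $O(H^2)$ reviews and $O(H\log H)$ generator calls reach any error $\varepsilon>0$ with probability $0.9$. For polynomially many calls and small $\varepsilon$, this is worst-case optimal up to logarithmic factors, while agents that write no tests of their own can need $2^{\Omega(H/\log H)}$ reviews.

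Second, consider arbitrary generators that tolerate $\tau$ wrong tests and whose programs have failure sets of VC dimension at most $d$. With $G$ calls, the minimax number of reviews for error $\varepsilon=2^{-L}$ is
$$\Theta\Big(dL+\frac{d^2L^2}{\tau+\log G}\Big),$$
provided $L$ is large, $128\log L\le d\le\varepsilon^{-1/5}$ and $G\ge(dL)^3$. Both quadratic lower bounds use large output alphabets.

## 1 Introduction

Test-driven coding agents write their own tests, select among sampled programs, and feed failures back into the prompt. Menet, Hersche, Krause and Rahimi (2026) analyze these strategies probabilistically. They identify an *irreducible regret*, caused by ambiguity in the task description, that execution feedback cannot remove. They suggest asking the user for clarification when it is large.

This leaves the cost of clarification open. It also leaves open whether self-generated tests can lower that cost, since they contain no new information about the user's intent.

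We answer both questions for clarifications that take the form of bug reports. Our contributions are:

(1) For a generator that samples from a prior conditioned on the prompted tests, we give an agent whose number of reviews is quadratic in the surprisal of the intended behavior and independent of the target error (Theorem 3.1). With polynomially many generator calls, the quadratic dependence is necessary in the worst case, up to logarithms (Theorem 3.2). Without self-generated tests, the cost can be nearly exponential even for a calibrated prior (Theorem 3.3).

(2) For arbitrary generators of bounded VC dimension, we determine the minimax tradeoff between reviews, generator calls and tolerance for wrong tests. It is tight up to constant factors in the parameter range of Theorem 4.1. In this tradeoff, tolerating one more wrong test has the same value as doubling the number of calls.

In learning-theoretic terms, the problem is proper learning from random counterexamples, with unlabeled samples and oracle access to the class. Earlier proper learners for general classes compute over the entire version space (Angluin and Dohrn, 2017; Braverman et al., 2026). The oracle-efficient learner of Głuch and Urbanke (2021) is improper. We achieve properness and oracle efficiency together, and show that the combination has a quadratic price. All proofs are in Appendix C.

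## 2 Preliminaries

**Notation.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Asymptotic notation hides only absolute constants.

**Problem setting.** Fix a task description and an execution environment. Let $\mathcal X$ and $\mathcal Y$ be countable sets of inputs and outputs, and let $\mu$ be a distribution on $\mathcal X$. We identify a program with its behavior $c:\mathcal X\to\mathcal Y$. The user intends an unknown behavior $a$. The *failure set* and *error* of $c$ are
$$F_c=\{x:c(x)\ne a(x)\},\qquad \operatorname{err}(c)=\mu(F_c).$$
A *test* is a pair $(x,y)$. A program $c$ *passes* it if $c(x)=y$. The test is *correct* if $a$ passes it, and *wrong* otherwise.

**Generator.** Fix an integer *tolerance* $\tau\ge0$. A prompt consists of a finite set $S$ of mandatory tests and a finite list $t$ of optional tests. A program *meets* the prompt if it passes all of $S$ and fails at most $\tau$ entries of $t$.

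**Definition 2.1 (Generator).** A generator answers each prompt with either $\bot$ or a program from a fixed class $\mathcal C$ that meets the prompt. It does not answer $\bot$ when $a$ meets the prompt. Its choices are otherwise arbitrary. Its *dimension* is the VC dimension of $\{F_c:c\in\mathcal C\}$.

**Definition 2.2 (Conditional sampler).** Let $p$ be a discrete prior on programs with $p(a)>0$. Its conditional sampler is the generator with $\tau=0$ that returns a fresh sample from $p$ conditioned on passing the prompt. It returns $\bot$ if that event has probability zero.

**User feedback.** A *review* of $c$ returns $(x,a(x))$ for a fresh $x\sim\mu(\cdot\mid F_c)$. If $\operatorname{err}(c)=0$, the user accepts $c$ and the interaction ends.

**Agent.** An agent may sample from $\mu$, call the generator, execute generated programs and request reviews of them. It has no other access to $\mathcal C$ or $p$. It *succeeds* if it outputs a generated program of error at most $\varepsilon$. A *self-test* is a test in a prompt that did not come from a review.

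## 3 Reviews with a conditional sampler

### 3.1 Quadratically many reviews suffice for every accuracy

The agent keeps a prompt $S$, initially empty, and repeats the following stage with parameters $R,n,m$.

1. Generate a committee of $R$ programs from $S$. Let $g(x)$ be their most frequent output on $x$, with ties broken by a fixed rule.
2. Request $n$ reviews, each of a uniformly random member. If some returned test contradicts $g$, add it to $S$ and end the stage.
3. Otherwise draw inputs $x_1,x_2,\dots$ from $\mu$ and add the self-tests $(x_s,g(x_s))$ to $S$. End the stage once at least $R/4$ members have each failed one of them. If this has not happened after $m$ inputs, output a member that passes them all.

**Theorem 3.1 (Quadratic upper bound).** *Let the generator be a conditional sampler with $p(a)\ge2^{-H}$ for a known integer $H\ge1$. For all $\varepsilon,\beta\in(0,1/2]$, suitable parameters make this agent succeed with probability at least $1-\beta$. It uses $O(H^2/\beta)$ reviews, $O(H\log(H/\beta))$ calls and $O(\varepsilon^{-1}H\log(H/\beta))$ self-tests.*

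**Interpretation.** Suppose the final program is judged on a hidden suite of $s$ independent inputs from $\mu$. Taking $\varepsilon=\beta/s$ makes it fail the suite with probability at most $2\beta$. Thus $T$ reviews leave a failure probability of $O(H^2/T)$, however large the suite is. Higher accuracy costs only additional self-tests.

### 3.2 The quadratic cost is unavoidable

An agent that could search the whole prior would need only $O(H)$ reviews in expectation. It could apply the method of Angluin and Dohrn (2017) to the at most $2^H$ sufficiently probable programs. Sampling access is weaker.

**Theorem 3.2 (Quadratic lower bound).** *There is an absolute constant $\theta>0$ with the following property. Let $H$ be sufficiently large, $H\le G\le2^{H/24}$ and $\varepsilon<1/(32H)$. Consider any agent with at most $G$ calls and $\theta H^2/\log^2G$ reviews. On some instance with a conditional sampler and $p(a)\ge2^{-H}$, it succeeds with probability at most $1/6$.*

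### 3.3 Backprompting and selection cannot replace self-tests

An agent without self-tests may still prompt with any subset of the returned tests, and select among the resulting programs by any rule.

**Theorem 3.3 (Necessity of self-tests).** *For all integers $b\ge1$ and $q\ge2$, there are an input distribution and a prior $p$ on binary-valued programs with the following properties. Every program in the support has probability at least $q^{-2b}/2$, and the conditional sampler has dimension at most $2b$. If $a\sim p$ and $\varepsilon\le1/(32q)$, then every agent with no self-tests, at most $G$ calls and at most $b(q-1)/16$ reviews succeeds with probability at most*
$$\tfrac12+Ge^{-b/10}.$$

**Interpretation.** Take $b=\lceil10\ln(12G)\rceil$ and $q=\lfloor2^{(H-1)/(2b)}\rfloor$. For $G$ polynomial in $H$, success with probability $2/3$ then requires $2^{\Omega(H/\log H)}$ reviews. With self-tests, $O(H^2)$ suffice on the same instances. The self-tests stop the generator from introducing new bugs on inputs that the committee already handles correctly.

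## 4 Reviews with an arbitrary generator

We now drop the assumption that the generator samples from a prior. Let $T^*(d,\varepsilon,\tau,G)$ be the least number of reviews with which some agent, using at most $G$ calls, succeeds with probability at least $2/3$ on every instance of dimension at most $d$ and tolerance $\tau$. The agent knows these parameters. Throughout, $\varepsilon=2^{-L}$, and $d$ and $L$ are positive integers.

**Theorem 4.1 (Optimal tradeoff).** *Let $L$ be sufficiently large, $128\log L\le d\le\varepsilon^{-1/5}$, $\tau\ge0$ and $G\ge(dL)^3$. Then*
$$T^*(d,\varepsilon,\tau,G)=\Theta\Big(dL+\frac{d^2L^2}{\tau+\log G}\Big).$$

**Interpretation.** Table 1 lists the main regimes. The best order, $dL$, is attained exactly when $\tau+\log G=\Omega(dL)$. A generator that treats tests as hard constraints therefore needs exponentially many calls to attain it, while a sufficiently tolerant one needs polynomially many. Menet et al. compare soft and hard *scores* by signal-to-noise ratio. Theorem 4.1 compares soft and hard *generation* by the feedback needed for an accurate program.

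**Table 1.** Worst-case number of reviews in the range of Theorem 4.1. The first row follows from Theorem 3.3.

| Self-tests | Tolerance $\tau$ | Calls $G$ | Reviews |
|---|---|---|---|
| no | $0$ | at most $e^{d/30}$ | $\Omega(d/\varepsilon)$ |
| yes | $0$ | $(dL)^3$ | $\Theta(d^2L^2/\log(dL))$ |
| yes | $0$ | $2^{dL}$ | $\Theta(dL)$ |
| yes | $dL$ | $(dL)^3$ | $\Theta(dL)$ |

### 4.1 Unanimous self-tests and soft selection attain the tradeoff

The agent halves the error in phases. In each phase, reviews make the common failure set of a small committee shrink geometrically. The agent writes self-tests only where the committee is unanimous, and uses further reviews to cover the remaining inputs. It generates candidates from independent suites and keeps the one with the highest pass rate on a fresh suite. This last step is the MaxPass Soft rule of Menet et al.

**Theorem 4.2 (Upper bound).** *Let $L\ge2$ and $d\ge\log L$, and let $k\ge1$ be an integer. There is an agent that succeeds with probability at least $1-2^{-d}$ for every generator of dimension at most $d$ and tolerance $\tau$. It uses*
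$$O\Big(dL+\frac{d^2L^2}{\tau+k}\Big)\text{ reviews}\quad\text{and}\quad O\big(2^kdL\log(dL)\big)\text{ calls}.$$
*Its numbers of sampled inputs and executions are polynomial in $d$, $\tau$, $2^k$ and $1/\varepsilon$.*

### 4.2 No prompting strategy does better

Forcing a generator below error $\delta$ can take about $(d/\delta)\log(1/\delta)$ tests. Tolerance and repeated calls can absorb only about $\tau+\log G$ wrong ones. The agent's expected outputs must therefore be much more accurate than any program it can currently obtain. Most reviews of those programs then report bugs on inputs where the agent already predicts the right output.

**Theorem 4.3 (Lower bound).** *There is an absolute constant $\theta>0$ with the following property. Let $L$ be sufficiently large, $128\log L\le d\le\varepsilon^{-1/5}$, $\tau\ge0$ and $G\ge2$. Every agent with at most $G$ calls and*
$$\theta\Big(dL+\frac{d^2L^2}{\tau+\log G}\Big)$$
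*reviews succeeds with probability at most $1/6$ on some instance of dimension at most $d$ and tolerance $\tau$. This holds even if $\mu$ is known, prompt lengths and executions are unlimited, $a\in\mathcal C$, and the generator answers $\bot$ only when no program in $\mathcal C$ meets the prompt.*

## 5 Conclusion

In this model, self-tests make the irreducible regret far cheaper to remove, although they add no information about intent. The remaining worst-case cost is nearly quadratic when tests are hard constraints and generator calls are polynomially bounded. For generators of bounded dimension, additional calls reduce that cost only logarithmically, while tolerance for wrong tests reduces it proportionally until it reaches $\Theta(d\log(1/\varepsilon))$.

## Appendix A: Limitations

This work is theoretical, and we report no experiments. The upper bounds need correct reviews, samples from the same distribution that governs the reviews, and prompts whose length grows at least linearly in $1/\varepsilon$.

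Theorems 3.2 and 4.3 are worst-case black-box results. Their generators depend on $a$, and their output alphabets are finite but large. We do not prove them for binary outputs. They also rely on reviews being restricted to generated programs and reporting no passing inputs. Theorems 3.1 and 3.2 differ by a factor of $\log^2G$.

## Appendix B: Related work

**Test-driven generation.** Execution agreement is used for selection by Chen et al. (2023), Menet et al. (2026) and Launer et al. (2026). Lahiri et al. (2022) clarify intent by showing tests to a user. Our review loop is a form of counterexample-guided synthesis (Jha and Seshia, 2015).

**Random counterexamples.** Reviews are the equivalence queries of Angluin (1988) with random answers. For a known finite class, Angluin and Dohrn (2017) and Bhatia (2021) obtain $O(\log|\mathcal C|)$ proper queries in expectation. Chase et al. (2023) replace this by the Littlestone dimension. Braverman et al. (2026) extend that bound to multiclass problems and symmetric counterexample rules. These methods use explicit knowledge of the class. For binary classes, Głuch and Urbanke (2021) use a consistency oracle and $d\,\mathrm{polylog}(1/\varepsilon)$ queries. They need no unlabeled samples, but they submit and output ensembles.

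**Oracle lower bounds.** Attias et al. (2025) use nested unguessable values to hide later stages of an online problem from an oracle. Dughmi and Pour (2026) hide a random hypothesis from an oracle-based semi-supervised learner. Our constructions use related hiding devices. The additional ingredient is a family of unavoidable bugs that dilutes the information in each review.

**Techniques.** Theorem 3.1 builds on the halving method (Littlestone, 1988) and its implementation by sampling (Bshouty et al., 1996). It views a random counterexample as the first failure in an independent sequence, as Braverman et al. do. In Theorem 4.2, shrinking intersections of failure sets follows Schapire (1990) and Simon (2015). Retrying until a sample has no wrong labels is due to Kearns and Li (1993). Theorem 3.3 is inspired by the sparse and dense sets of Kushilevitz et al. (1996).

## Appendix C: Proofs

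### C.1 Discussion of assumptions

**Generated programs.** The deliverable is a single program written by the model. A wrapper that votes among earlier drafts is not an admissible submission.

**Conditioning on tests.** A conditional sampler uses only the fact that the program must pass the prompt. Unlike an exact Thompson sampler, it does not account for the probability that the user would report those particular tests.

**Bounded dimension.** This assumption limits how many tests a generator can hard-code. A finite class has dimension at most $\log|\mathcal C|$, so a bound on program length suffices.

### C.2 Proof sketches

**Theorem 3.1.** A review contradicts the committee with at least a quarter of the probability that step 3 writes a wrong test. Hence $O(H)$ reviews per stage make all self-tests safe with constant probability. Each stage removes a constant fraction of the remaining prior mass.

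**Theorem 3.3.** Programs with extra ones pass positive tests more easily. Conditioning favors them until many negative tests have accumulated.

**Theorem 4.2.** Making the committee $K$ times more accurate than its members costs $O(dK)$ reviews. A factor $K=O(1+dL/(\tau+k))$ lets its self-tests halve the error of the next program.

**Theorems 3.2 and 4.3.** The target takes secret values on rare inputs. A prompt large enough to exclude all bugs almost certainly mislabels too many of these inputs. The agent must therefore discover them through reviews, which usually land on the bugs.

### C.3 Main results

#### Proof of Theorem 3.1

Run at most $B=6H$ stages, with
$$n=\lceil4B/\beta\rceil,\qquad R=1+\lceil32\ln(n(n+1))\rceil,\qquad m=\lceil\varepsilon^{-1}\ln(nR)\rceil.$$
The resource bounds follow. Consider a stage that starts with a correct prompt $S$, and let $\pi=p(\cdot\mid\text{passes }S)$. Draw the entire sequence $x_1,x_2,\dots$ in advance. We bound three bad events.

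*A wrong test is added.* Condition on the committee and put $W=\{x:g(x)\ne a(x)\}$. At each $x\in W$, at least half the members fail. Let $\rho$ be the probability that one review in step 2 returns an input in $W$. A review of a member has the law of its first failure along the sequence. So $\rho$ is the expected fraction of members whose first failure lies in $W$.

Suppose step 3, if run, would add a wrong test, and let $x_s$ be the first. More than $3R/4$ members are correct on $x_1,\dots,x_{s-1}$, and at least $R/2$ fail at $x_s$. More than a quarter of the members thus have their first failure in $W$. This event therefore has probability at most $4\rho$. Step 3 is run only if all $n$ reviews miss $W$, and the reviews are independent of the sequence. The bad event has probability at most
$$4\rho(1-\rho)^n\le2/n.$$

*The stage ends with correct new tests that have pass probability above $7/8$ under $\pi$.* For a review in step 2, condition on the reviewed member and the returned input $x$. The other $R-1$ members are independent samples from $\pi$. The test contradicts $g$ only if at least $R/2-1\ge(R-1)/4$ of them fail it. If its failure probability under $\pi$ is below $1/8$, Hoeffding's inequality bounds this by $e^{-(R-1)/32}$.

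For step 3, condition on the sequence. Let $s^*\le m$ be the largest index for which a sample from $\pi$ is correct on $x_1,\dots,x_{s^*}$ with probability above $7/8$. The bad event requires at least $R/4$ members to fail on this prefix, which has probability at most $e^{-R/32}$. The two cases together have probability at most $(n+1)e^{-(R-1)/32}\le1/n$.

*A member with error above $\varepsilon$ is correct on $x_1,\dots,x_m$.* This has probability at most $Re^{-\varepsilon m}\le1/n$.

With probability at least $1-4B/n\ge1-\beta$, no bad event occurs in any stage. Any output then has error at most $\varepsilon$. If there were no output, the final prompt would be correct and have prior pass probability at most $(7/8)^{6H}<2^{-H}$. This is impossible because $a$ passes it. ∎

#### Ideal games

The proofs of Theorems 3.2 and 4.3 share a device. The distribution $\mu$ is uniform, and the instance is determined by a uniformly random *configuration* from a finite set. It suffices to bound the average success probability. The agent may read the full truth table of each generated program.

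We run the agent against an *ideal generator* whose answers depend only on *exposed* data. A review exposes all hidden data at the returned input. For every program $c$ returned by the ideal generator, $|F_c|$ will be the same in all configurations that agree with the exposed data. A review returns a given failing input with probability $1/|F_c|$, so these configurations all give the transcript the same likelihood. By Bayes' rule:

> **(U)** Given the ideal transcript and the exposed data, the configuration is uniform among those that agree with the exposed data.

We couple the real and ideal games until their generators first answer differently.

#### Proof of Theorem 3.2

*Instance.* Put
$$D=\Big\lfloor\frac{H}{12\log G}\Big\rfloor,\qquad \delta=\frac1{8H},\qquad \eta=\frac{8\lceil\log G\rceil}{H^2},\qquad \gamma=G^{-3}.$$
Let $\mathcal X$ consist of $N$ cells of $M$ inputs each, where $N$ is large and $\eta M/D$ is an integer. In each cell, choose uniformly $D$ disjoint subsets of size $\eta M/D$. The *piece* $W_i$ is the union of the $i$-th subsets, and $W=\bigcup_iW_i$. Let $a=0$ outside $W$. On $W$, its values are independent and uniform in $[Q]$, where $Q$ is chosen last and large.

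Define a law $p_0$ on programs as follows.

- Include each $i\in[D]$ in a set $E$ independently with probability $\gamma$.
- Include each cell in a set $Z$ independently with probability $\delta$, and condition on $\mu(Z)\ge\delta/2$.
- The program equals $a$ on the pieces indexed by $E$, equals $-1$ on the rest of $Z$, and equals $0$ elsewhere.

Its error is $(1-\eta)\mu(Z)+\eta(1-|E|/D)\ge\delta/4>\varepsilon$. The prior $p$ returns $a$ with probability $2^{-H}$ and otherwise samples from $p_0$.

Allow $T\le HD/(4096\lceil\log G\rceil)$ reviews. This limit is $\Omega(H^2/\log^2G)$ and at most $H^2/2$.

*Ideal game.* When a review lands in a piece, expose that piece and its values. The ideal generator samples from $p_0$ conditioned on passing the prompt and on $E$ containing only exposed pieces. It answers $\bot$ if this is impossible. The error formula above gives (U). Stop if more than $D/2$ pieces are exposed.

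Each review lands in $W$ with probability at most $4\eta/\delta=256\lceil\log G\rceil/H$. The expected number of exposed pieces is thus at most $D/16$, and the game is stopped with probability at most $1/8$.

*Coupling.* Consider a call before the stop. Prompts with conflicting tests receive $\bot$ in both games, so assume there are at most $|\mathcal X|$ distinct tests. By (U), the prompt contains a correct test in an unexposed piece with probability at most $|\mathcal X|/Q$. Suppose it contains none.

Under $p_0$ conditioned on passing, an unexposed piece that contains a test input is never in $E$. One that contains no test input is in $E$ with probability $\gamma$. The ideal generator's extra conditioning therefore changes this law by at most $D\gamma$ in total variation, and does not affect whether passing is possible.

It remains to bound the probability that the real generator returns the atom $a$. Call a test with expected output $0$ a *zero test*.

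Suppose more than $H^2$ inputs carry zero tests. If one of them lies in an exposed piece, $a$ fails the prompt. Otherwise at least $H^2/2$ of them are unexposed. Each cell contains at least $\eta M/2$ unexposed inputs of $W$. By (U), $a$ passes with probability at most $(1-\eta/2)^{H^2/2}\le G^{-2}$.

Suppose instead that at most $H^2$ inputs carry zero tests, and that $a$ passes. Then every program with $E=[D]$ and $Z$ avoiding those inputs also passes. For large $N$,
$$p_0(\text{pass})\ge\tfrac12\gamma^D(1-\delta)^{H^2}\ge2^{-H/2-1}.$$
The atom is therefore returned with probability at most $2^{2-H/2}$.

The games differ before the stop with probability at most
$$G\big(|\mathcal X|/Q+DG^{-3}+G^{-2}+2^{2-H/2}\big)\le1/24$$
for large $H$ and $Q$. No ideal program has error at most $\varepsilon$, so the success probability is at most $1/8+1/24=1/6$. ∎

#### Proof of Theorem 3.3

Let $\mu$ be uniform on $b$ blocks of $q$ inputs each. Under $p_1$, each block independently contains a single one at a uniform position. Under $p_2$, each block independently contains a uniform single one or a uniform pair of ones, with equal probability. Put $p=(p_1+p_2)/2$.

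Each supported program has probability at least $q^{-2b}/2$. No three inputs of a block are shattered, so the dimension is at most $2b$.

With probability at least $1/2$, the target $a$ has a single one in every block. Fix such an $a$ and any correct prompt with at most $b(q-1)/16$ distinct tests. Let block $i$ contain $u_i(q-1)$ distinct zero tests. Then $u_i\in[0,1]$ and $\sum_iu_i\le b/16$.

Let $\pi_i$ be the probability under $p_2$ that block $i$ passes its tests. Counting only the patterns that contain the true one gives
$$\pi_i\ge\frac1{2q}+\frac{1-u_i}{q}\ge\frac3{2q}\,3^{-u_i},$$
where the last step uses convexity of $u\mapsto3^{-u}$. Under either $p_1$ or $p_2$, block $i$ passes with probability at most $2\pi_i$, and it agrees with $a$ with probability at most $1/q$.

Let $w(c)$ count the blocks on which $c$ differs from $a$. Then
$$\mathbb E_p\big[24^{-w}\mathbf 1_{\text{pass}}\big]\le\prod_i\Big(\frac1q+\frac{\pi_i}{12}\Big)\le\Big(\frac34\Big)^b3^{b/16}\prod_i\pi_i,$$
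while $p(\text{pass})\ge\frac12\prod_i\pi_i$. Error at most $1/(32q)$ requires $w\le b/32$. By Markov's inequality, one call returns such a program with probability at most
$$2\big(\tfrac34\cdot3^{1/16}\cdot24^{1/32}\big)^b\le2e^{-b/10}.$$
This holds for every prompt available to the agent. For such a target, the agent thus succeeds with probability at most $\min\{1,2Ge^{-b/10}\}$. Averaging over $a$ proves the claim. ∎

#### Proof of Theorem 4.1

The lower bound is Theorem 4.3. For the upper bound, apply Theorem 4.2 with $k=\lfloor(\log G)/2\rfloor$. It makes $O(\sqrt G\,dL\log(dL))$ calls. This is at most $G$ when $G\ge(dL)^3$ and $L$ is large. ∎

#### Proof of Theorem 4.2

Let $C_0$ be the constant of Lemma C.1, and put
$$\kappa=\max\{\tau,k\},\qquad r=\Big\lceil\log\frac{384C_0(dL+\kappa)}{\kappa}\Big\rceil,\qquad \beta=\frac{2^{-d}}{4(r+1)(L+3)}.$$
Since $d\ge\log L$, we have $\log(1/\beta)=O(d)$.

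For $\varepsilon\le\delta\le4$, a *$\delta$-specification* consists of a set $S$ of correct tests and a partial function $g$ that the agent can evaluate. Write $U$ for the domain of $g$ and $W=\{x\in U:g(x)\ne a(x)\}$. We require:

- (i) $\mu(W)\le2^{1-r}\delta$.
- (ii) Every $c\in\mathcal C$ that passes $S$ has $\mu(F_c\setminus U)\le\delta/4$.

Adding correct tests to $S$ preserves both properties. Taking $S=U=\emptyset$ gives a $4$-specification.

*Step 1: from a specification to a program.* Put
$$m=\lceil48C_0(dL+\kappa)/\delta\rceil,\qquad N=\lceil2^{k+1}\ln(1/\beta)\rceil.$$
The procedure **Propose** makes $N$ attempts. In each, it draws $m$ inputs and forms the list $t$ of tests $(x,g(x))$ for those that lie in $U$. It then calls the generator on $(S,t)$. Finally, it draws $m'=\lceil24\ln(N/\beta)/\delta\rceil$ fresh inputs and returns the candidate with the fewest disagreements with $g$ on those in $U$. If there is no candidate, the agent gives up.

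We claim that, with probability at least $1-2\beta$, Propose returns a program that passes $S$ and has error at most $\delta$.

By (i), $m\mu(W)\le\kappa/2$ and $\mu(W)\le\delta/16$. If $\kappa=\tau$, Markov's inequality shows that $t$ has at most $\tau$ wrong entries with probability at least $1/2$. If $\kappa=k$, it has none with probability
$$(1-\mu(W))^m\ge4^{-m\mu(W)}\ge2^{-k}.$$
In both cases, $a$ meets the prompt with probability at least $2^{-k}$.

Apply Lemma C.1 to the sets $F_c\cap(U\setminus W)$, with threshold $\delta/16$ and failure probability $2^{-k-1}$. Outside that failure event, each such set of measure at least $\delta/16$ contains at least $m\delta/32>\tau$ sampled inputs. Each of these gives an entry of $t$ that $c$ fails.

With probability at least $2^{-k-1}$, an attempt therefore returns a program with
$$\operatorname{dis}(c):=\mu\{x\in U:c(x)\ne g(x)\}\le\delta/16+\mu(W)\le\delta/8.$$
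The events used here depend only on the sampled inputs, so they are independent across attempts. Some attempt returns such a program except with probability $\beta$.

Condition on the candidates. By Chernoff bounds, a candidate with $\operatorname{dis}\le\delta/8$ has fewer than $m'\delta/4$ observed disagreements, and one with $\operatorname{dis}>\delta/2$ has more. Each statement fails with probability at most $e^{-m'\delta/24}\le\beta/N$. So, except with further probability $\beta$, the selected program has $\operatorname{dis}\le\delta/2$. It passes $S$, and hence
$$\operatorname{err}(c)\le\mu(F_c\setminus U)+\operatorname{dis}(c)+\mu(W)\le\delta/4+\delta/2+\delta/16<\delta.$$

*Step 2: halving $\delta$.* If the user ever accepts a program, we are done. Otherwise, add every returned test to $S$. Let $n(\delta,\lambda,\alpha)$ be the review count of Lemma C.2.

Obtain $c_0$ from Propose. For $i=1,\dots,r$, request $n(\delta,2^{1-i}\delta,2^{-i}\delta)$ reviews of $c_0$, and then obtain $c_i$ from Propose. Put $I_i=F_{c_0}\cap\dots\cap F_{c_i}$. Lemma C.2 with $A=I_{i-1}$ gives, inductively,
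$$\mu(I_i)\le2^{-i}\delta.$$

Next request $n(\delta,\delta,\delta/(8(r+1)))$ reviews of each of $c_0,\dots,c_r$. By Lemma C.2 with $A=F_{c_i}$, every $c\in\mathcal C$ that passes the enlarged $S$ satisfies
$$\mu\Big(F_c\cap\bigcup_{i=0}^rF_{c_i}\Big)\le\delta/8.$$

Let the new $g$ be the common output of $c_0,\dots,c_r$, defined where they all agree. It is wrong only on $I_r$, and undefined only within $\bigcup_iF_{c_i}$. We thus have a $(\delta/2)$-specification. This phase fails with probability at most $4(r+1)\beta$.

*Step 3: totals.* Run $L+2$ phases to reach $\delta=\varepsilon$, and output the result of one more Propose. The total failure probability is at most $4(r+1)(L+3)\beta=2^{-d}$. Each phase uses
$$O\Big(d\sum_{i=1}^r2^i+d(r+1)^2\log(8(r+1))\Big)=O(d2^r)=O\big(d(1+dL/\kappa)\big)$$
reviews, and $\kappa\ge(\tau+k)/2$. There are $O(LrN)=O(2^kdL\log(dL))$ calls. Evaluating $g$ takes $r+1$ executions, so the remaining resources are polynomial as claimed. ∎

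#### Proof of Theorem 4.3

*Parameters.* Let $\theta_1$ be the constant of Lemma C.3, and put
$$\kappa=\tau+\log G,\quad D=\lfloor d/64\rfloor,\quad J=\lfloor L/2\rfloor-2,\quad K=\frac{\theta_1DL}{1600\kappa},\quad \eta_j=2^{-\lceil L/2\rceil-j}.$$
Then $\eta_J=4\varepsilon$ and $J\le2^D$. Allow $T=\lfloor DJ(1+K)/64\rfloor$ reviews, which has the claimed order. For large $L$ we have $K\le dL\le2^{L/4}$. Hence $K\eta_j\le2^{-L/4}$ and $T\le2^{L/2}\le1/\eta_j$ for all $j\ge0$.

*Instance.* For $0\le j<J$, apply Lemma C.3 with $\delta=K\eta_j$ to obtain a family $\mathcal Z_j$ on a finite set $\Omega_j$. Let
$$\mathcal X=\Omega_0\times\dots\times\Omega_{J-1}\times[M],$$
where $M$ is a power of two with $\eta_JM\ge2(T+\tau+D)$. A *cell* fixes all coordinates but the last. Lift each $\mathcal Z_j$ to $\mathcal X$ through its coordinate. Its members are unions of cells and have measure at least $K\eta_j$. Moreover,
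$$\text{every set meeting all members of }\mathcal Z_j\text{ has size at least }\frac{\theta_1DL}{4K\eta_j}=\frac{400\kappa}{\eta_j}.\tag{1}$$

In each cell, assign *levels* $\ell(x)\in\{0,\dots,J\}$ uniformly at random, subject to exactly $\eta_jM$ inputs having level $j$ for each $j\ge1$. At least half of each cell has level $0$. Let $a=0$ on level $0$, and let its other values be independent and uniform in $[Q]$. Draw symbols $\star_0,\dots,\star_{J-1}$ independently and uniformly from $\{-1,\dots,-Q\}$. The integer $Q$ is chosen last.

For $0\le i<J$, a set $E\subseteq\{\ell>i\}$ with $|E|\le D$, and $Z\in\mathcal Z_i$, define a program *of rank $i$* by
$$c_{i,E,Z}(x)=\begin{cases}a(x)&\text{if }1\le\ell(x)\le i\text{ or }x\in E,\\ \star_i&\text{otherwise, if }x\in Z,\\ 0&\text{otherwise.}\end{cases}$$
The class $\mathcal C$ consists of these programs and of $a$, which has rank $J$. Order the programs by rank, then by $|E|$, then by a fixed order on the pairs $(E,Z)$. The generator returns the first program that meets the prompt, or $\bot$ if there is none.

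The failure set of $c_{i,E,Z}$ is the disjoint union
$$(Z\cap\{\ell=0\})\ \cup\ (\{\ell>i\}\setminus E).\tag{2}$$
Its size depends only on $i$, $|E|$ and $Z$. Its two parts have measure at least $K\eta_i/2$ and $\eta_{i+1}/2$, respectively. Hence
$$\operatorname{err}(c_{i,E,Z})\ge(1+K)\eta_i/4>\varepsilon.\tag{3}$$
By (2) and Sauer's lemma, the failure sets induce at most
$$1+J(64e/6)^{6D}(64e)^D\le1+2^{39D}<2^{64D}$$
subsets on any $64D$ inputs. The dimension is therefore at most $d$.

*Ideal game.* Let the *stage* $j$ be the $(D+1)$-st largest level among the reviews so far, padding with zeros. At most $D$ reviewed inputs have level above $j$. Stop if $j=J$.

At stage $j<J$, expose $\star_0,\dots,\star_j$. Also expose all reviewed inputs and all inputs of levels $1,\dots,j$, with their levels and values. The ideal generator uses the same order as the real one, but considers only programs of rank at most $j$ whose set $E$ is exposed. These programs are determined by the exposed data, and (2) gives (U).

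*Step 1: the stage grows slowly.* Let $\Phi$ be the sum of the $D+1$ largest reviewed levels. At stage $j$, a review of level $j+u$ with $u\ge1$ increases $\Phi$ by $u$. Other reviews leave it unchanged. The reviewed program has rank at most $j$, so by (3) the expected increase is at most
$$\frac{\sum_{u\ge1}u\,2^{-u}\eta_j}{(1+K)\eta_j/4}=\frac8{1+K}.$$
Stage $J$ requires $\Phi\ge(D+1)J$. By Markov's inequality, it is reached with probability at most $1/8$.

*Step 2: when the generators differ.* Consider a call at stage $j<J$. Let $V$ be the set of unexposed inputs that carry a zero test. Define two events.

- (A) Some test has expected output $\star_i$ with $i>j$, or is a correct test at an unexposed input of positive level.
- (B) $|V|\ge200\kappa/\eta_j$, and at most $\tau$ inputs of $V$ have level $j+1$.

We claim that the two generators agree unless (A) or (B) occurs. Assume (A) does not occur. If the real answer is $\bot$, so is the ideal one.

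Suppose the real answer has rank at most $j$, and its set $E$ contains an unexposed input $x$. The program passes no test at $x$, since (A) does not occur. Removing $x$ from $E$ would give an earlier program that meets the prompt. So $E$ is exposed, and the ideal answer is the same.

Suppose the real answer $c$ has rank above $j$. Every test that $c$ passes is of one of two kinds:

1. a zero test at an input whose level is not in $\{1,\dots,j+1\}$;
2. a correct test at an exposed input of positive level.

Let $E'$ consist of the inputs of the second kind with level above $j$. These inputs were reviewed, so $|E'|\le D$. If some $Z\in\mathcal Z_j$ avoided all inputs of the first kind, then $c_{j,E',Z}$ would pass every test that $c$ passes. It would meet the prompt and precede $c$, a contradiction.

By (1), there are thus at least $400\kappa/\eta_j$ inputs of the first kind. At most $T\le1/\eta_j$ of them are exposed, so $|V|\ge200\kappa/\eta_j$. Also, $c$ fails every zero test at level $j+1$, and it fails at most $\tau$ tests in total. So (B) occurs, which proves the claim.

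*Step 3: both events are unlikely.* A prompt with more than $\tau+1$ different expected outputs at one input receives $\bot$ in both games. Any other prompt has at most $(\tau+1)|\mathcal X|$ distinct tests. By (U), event (A) then has probability at most $(\tau+1)|\mathcal X|J/Q$. Choose $Q$ so that the sum over $G$ calls is at most $0.01$.

For (B), condition on the ideal transcript, the exposed data and the prompt. These determine $V$. If $|V|\ge200\kappa/\eta_j$, reveal the levels of $n=\lceil200\kappa/\eta_j\rceil$ inputs of $V$ one at a time. While at most $\tau$ of them have had level $j+1$, (U) shows that the next has that level with probability at least
$$\frac{\eta_{j+1}M-T-\tau}{M}\ge\frac{\eta_j}{4}.$$
Since $n\eta_j/4\ge50\kappa\ge2\tau$, a Chernoff bound gives
$$\mathbb P[\text{(B)}]\le\mathbb P\big[\mathrm{Bin}(n,\eta_j/4)\le\tau\big]\le e^{-6\kappa}.$$
The sum over $G\le2^\kappa$ calls is at most $0.01$.

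By (3), the agent can succeed only if the ideal game reaches stage $J$ or the generators differ before then. This has probability at most $1/8+0.02<1/6$. ∎

### C.4 Lemmas

The first lemma is a special case of the relative deviation bound of Li, Long and Srinivasan (2001).

**Lemma C.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F$ have VC dimension at most $d\ge1$, let $\nu$ be a distribution, and let $\alpha,\beta\in(0,1/2]$. Draw*
$$n\ge C_0\alpha^{-1}\big(d\log(1/\alpha)+\log(1/\beta)\big)$$
*independent samples from $\nu$. With probability at least $1-\beta$, every $F\in\mathcal F$ with $\nu(F)\ge\alpha$ contains at least $n\alpha/2$ of them.*

**Lemma C.2.** *Let the generator have dimension at most $d$. Suppose $0<\operatorname{err}(c')\le\delta$, $A\subseteq F_{c'}$, $\mu(A)\le\lambda$, $0<\alpha\le\lambda/2$ and $0<\beta\le1/2$. Request*
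$$n(\delta,\lambda,\alpha)=\big\lceil16C_0(\delta/\alpha)\big(d\log(\lambda/\alpha)+\log(1/\beta)\big)\big\rceil$$
*reviews of $c'$. With probability at least $1-\beta$, every $c\in\mathcal C$ that passes the returned tests has $\mu(F_c\cap A)\le\alpha$.*

*Proof.* We may assume $\mu(A)>\alpha$. Write $n=n(\delta,\lambda,\alpha)$. Each review lands in $A$ with probability at least $\mu(A)/\delta$. By a Chernoff bound, at least $n\mu(A)/(2\delta)$ do so, except with probability $e^{-n\alpha/(8\delta)}\le\beta/2$. Given their number, they are independent samples from $\mu(\cdot\mid A)$.

Apply Lemma C.1 with threshold $\alpha/(2\mu(A))$ and failure probability $\beta/2$. There are enough samples because $\log(2\mu(A)/\alpha)\le2\log(\lambda/\alpha)$ and $\log(2/\beta)\le2\log(1/\beta)$. Every $c$ with $\mu(F_c\cap A)>\alpha$ then fails a returned test. ∎

**Lemma C.3.** *There is an absolute constant $\theta_1\in(0,1]$ with the following property. For every integer $D\ge1$ and every sufficiently small $\delta>0$, some finite set carries a family $\mathcal Z$ of VC dimension at most $6D$ whose members have uniform measure at least $\delta$. Every set meeting all members of $\mathcal Z$ has size at least $\theta_1D\delta^{-1}\log(1/\delta)$.*

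*Proof.* We use Theorem 1 of Pach and Tardos (2013), keeping only the ranges of measure at least $\alpha$. For every sufficiently small $\alpha$, it gives a family $\mathcal R$ of VC dimension at most $2$ on a finite set. Each member has uniform measure at least $\alpha$, and meeting all members takes at least $\theta_0\alpha^{-1}\log(1/\alpha)$ points. Here $\theta_0\in(0,1]$ is absolute.

Take $\alpha=2\delta$ and form $2D$ disjoint copies of this set. Let $\mathcal Z$ consist of all unions of $D$ members of $\mathcal R$ from $D$ different copies. Each union has measure at least $\delta$.

A set shattered by $\mathcal Z$ meets each copy in a set shattered by $\mathcal R\cup\{\emptyset\}$, and hence in at most three points. So the VC dimension is at most $6D$.

A set meeting all members of $\mathcal Z$ must meet all members of $\mathcal R$ in at least $D+1$ copies. For $\delta\le1/4$, this gives the size bound with $\theta_1=\theta_0/4$. ∎
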